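# The time-arrow in nonlinear estimation of scalar linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a scalar linear process, driven by real i.i.d. noise of unit variance, can be estimated from its past or its future when the estimator may be nonlinear. Suppose first that the noise has an atom and infinite Shannon entropy, as Bernoulli–Gaussian noise does. We prove that the process is deterministic if and only if its (nonzero) transfer function is not of bounded type in the unit disc. In particular, a causal filter produces a backward deterministic process exactly when it is cyclic for the backward shift. The atom alone suffices for the "if" statements. Next, for an arbitrary noise law, we prove that the infimum over causal filters of the ratio of postdiction error to prediction error is the entropy power of the noise. Thus Kanter's lower bound is sharp for every noise law. Some nonzero causal filter produces a backward deterministic process if and only if the differential entropy of the noise is $-\infty$.

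## I. Introduction

Let $\{w_k\}$ be independent real random variables with a common law $\mu$ of mean zero and variance one. Consider the linear process

$$x_k=\sum_{\ell\in\mathbb Z}g_\ell w_{k-\ell},\qquad g(z)=\sum_\ell g_\ell z^\ell\ne0,$$

with real square-summable coefficients. By Szegő's formula, the best linear predictor of $x_0$ has error variance

$$\Lambda(g)=\exp\Big\{\frac1{2\pi}\int_{-\pi}^{\pi}\log|g(e^{i\theta})|^2\,d\theta\Big\}.$$

The phase of $g$ plays no part here, so linear postdiction has the same error.

Chen, Karlsson and Georgiou [1] examined how this symmetry breaks for vector processes. When $g$ is causal, the pair $(x_k,w_k)$ is never determined by its past. It is linearly determined by its future exactly when $g$ is cyclic for the backward shift, a property characterized by Douglas, Shapiro and Shields [2]. For linear estimation the second component is indispensable.

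We show that the same dichotomy governs the *scalar* process $x$ under optimal estimation, for a broad class of non-Gaussian inputs. Put

$$\Omega_{\rm f}(g)=\mathbb E\operatorname{Var}(x_0\mid x_{<0}),\qquad \Omega_{\rm b}(g)=\mathbb E\operatorname{Var}(x_0\mid x_{>0}).$$

Call $x$ *deterministic* if $\Omega_{\rm f}=0$ and *backward deterministic* if $\Omega_{\rm b}=0$. For Gaussian noise, $\Omega_{\rm f}>0$ exactly when $|g|$ is the modulus of a function of bounded type in the disc. Our first main result is that, for noise with an atom and infinite Shannon entropy,

$$\Omega_{\rm f}(g)>0\iff g\text{ itself is of bounded type in the disc.}$$

No smoothness, stability or invertibility of the filter is assumed. Our second main result holds for every $\mu$:

$$\inf_{g\ \rm causal}\frac{\Omega_{\rm b}(g)}{\Omega_{\rm f}(g)}=\frac{e^{2h(\mu)}}{2\pi e},$$

where $h$ is the differential entropy. The value zero is attained whenever $h(\mu)=-\infty$.

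The distributional irreversibility of non-Gaussian linear processes goes back to Weiss [3]; see [4] for a thermodynamic interpretation. Kanter [5] bounded the nonlinear prediction error from below in terms of $h(\mu)$. Shepp, Slepian and Wyner [6] extended that bound and computed the errors for two-term moving averages. Autoregressive and ARMA models are treated in [7], [8], and conditional entropies associated with Bernoulli convolutions in [9]. It is classical that $x_k=\frac12x_{k-1}\pm1$ is backward deterministic [7]. Kanter's bound is vacuous for inputs with an atom, and we know of no earlier determinism criterion for such inputs and general filters. Nor do we know of an earlier proof that the bound is sharp for every input.

Section II collects background and Section III gives an example. Section IV characterizes determinism. Section V finds the extreme ratio of the two errors, and Section VI notes what remains open. The longer proofs are in the Appendix.

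We write $L_2$ and $H_2$ for the Lebesgue and Hardy spaces on the circle, restricted to functions with real Fourier coefficients. Causal means $g\in H_2$. The output of a filter $f$ is $f*w$, and $w(f)=(f*w)_0$. Thus $f\mapsto w(f)$ is an isometry and, as in [1], multiplication by $z$ is the unit delay. Since $\bar g(z)=g(1/z)$ on the circle, $\Omega_{\rm b}(g)=\Omega_{\rm f}(\bar g)$. All $\sigma$-fields are completed.

## II. Preliminaries

A closed subspace of $L_2$ that is invariant under multiplication by $z$, and contains an almost everywhere nonzero function, is either $L_2$ or $qH_2$ with $q$ unimodular [10]. The closed linear span of $x_{\le0}$ corresponds to

$$M_g=\overline{\operatorname{span}}\{z^kg:k\ge0\}.$$

If $\Lambda(g)>0$, then $g=ug_{\rm o}$ with $u$ unimodular and $g_{\rm o}$ outer, and $M_g=uH_2$. The processes $g*w$ and $u*w$ have the same past, and $g_{\rm o}(0)^2=\Lambda(g)$. Hence

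$$\Omega_{\rm f}(g)=\Lambda(g)\,\Omega_{\rm f}(u).\tag{1}$$

Let $\mathcal N$ be the class of functions of *bounded type*, that is, boundary values of quotients of bounded analytic functions in the disc. Every nonzero $g\in\mathcal N\cap L_2$ factors as

$$g=z^m\,\frac{\psi}{\varphi}\,g_{\rm o},\tag{2}$$

where $m\in\mathbb Z$, the functions $\varphi,\psi$ are inner and coprime, and $\varphi(0)\psi(0)\neq0$. We set

$$c=\frac{\psi(0)g_{\rm o}(0)}{\varphi(0)},\qquad \kappa=-\log|\varphi(0)|.$$

Thus $g(z)\sim cz^m$ at the origin. For rational $g$, the number $\kappa$ is the sum of $\log(1/|\lambda|)$ over the nonzero poles $\lambda$ in the disc.

By [2], a function $g\in H_2$ is cyclic for the backward shift if and only if $\bar g\notin\mathcal N$. Moreover, a non-rational function analytic in a neighborhood of the closed disc is cyclic.

We use the following standard properties of mutual information $I$ [11]: the chain rule, continuity along increasing $\sigma$-fields, and lower semicontinuity under convergence in law. Differential entropy $h$ is upper semicontinuous under mean-square convergence, and equals $-\infty$ for laws without a density. The *entropy power* is $N=e^{2h}/(2\pi e)$.

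The Shannon entropy $H(\mu)=I(w_0;w_0)$ is infinite whenever $\mu$ is not discrete. The distortion-rate function is

$$D_\mu(r)=\inf\{\mathbb E(w_0-Y)^2: I(w_0;Y)\le r\}.$$

We have $D_\mu(0)=1$, and lower semicontinuity gives $D_\mu(r)>0$ for $r<H(\mu)$.

The lower bound in the next statement is Kanter's [5]. We include a short derivation.

**Proposition 1.** *If $u$ is unimodular, $\xi=u*w$ and $h(\mu)>-\infty$, then $h(\xi_0\mid\xi_{<0})\ge h(\mu)$. For all $g$ and $\mu$,*

$$N(\mu)\Lambda(g)\le\Omega_{\rm f}(g),\ \Omega_{\rm b}(g)\le\Lambda(g).\tag{3}$$

*Proof.* The Zamir–Feder inequality [12] states that $h(A\mathbf w)\ge nh(\mu)+\frac12\log\det AA^T$ for a finite matrix $A$ with $n$ independent rows and an i.i.d. vector $\mathbf w$. The rows defining $\xi_1,\dots,\xi_n$ are orthonormal. Truncating them and using upper semicontinuity gives $h(\xi_1,\dots,\xi_n)\ge nh(\mu)$. Divide by $n$ and let $n\to\infty$. Then (3) follows from (1), since Gaussian laws maximize entropy at a given variance. ∎

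## III. A scalar process that is deterministic in one direction

Let $w_k$ be zero with probability $p\in(0,1)$ and Gaussian otherwise. Take $g(z)=e^z$, so that

$$x_k=\sum_{\ell\ge0}\frac{w_{k-\ell}}{\ell!},\qquad w_k=\sum_{\ell\ge0}\frac{(-1)^\ell x_{k-\ell}}{\ell!}.$$

The input and output have the same past, so $\Omega_{\rm f}=\Lambda(g)=1$.

The partial sum $t_n=\sum_{\ell<n}(-1)^\ell x_{n-\ell}/\ell!$ depends only on $x_1,\dots,x_n$, and

$$(-1)^{n+1}n!\,t_n=x_0-(-1)^nn!\,w_n+r_n,\qquad \mathbb Er_n^2=O(n^{-2}).$$

Almost surely $r_n\to0$ and $w_n=0$ infinitely often. By the Borel–Cantelli lemma, $n!|w_n|\to\infty$ along the remaining indices. Hence $x_0$ is the only finite limit point of a sequence computed from the future, and $\Omega_{\rm b}=0$.

This calculation depends on the rapid decay of the impulse response. For a general filter the influence of the unobserved samples may fade arbitrarily slowly, and a different argument is needed.

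## IV. Characterization of deterministic linear processes

For a subspace $M=uH_2$ with $u$ unimodular, define

$$\widehat M=\bigcap_{n\ge0}\overline{M+z^nH_2}.$$

When $M=M_g$, this space describes what can be computed linearly from the past of $x$ together with an arbitrarily remote past of $w$. If the input has an atom, the second source of information can be dispensed with.

**Theorem 2.** *Suppose that $\mu$ has an atom and $\Lambda(g)>0$. Then $w(f)$ is $\sigma(x_{\le0})$-measurable for every $f\in\widehat M_g$.*

The proof rests on two lemmas. An increasing filtration, or a sequence of random variables, is called *stationary* if it consists of the translates of its zeroth term under the underlying measure-preserving shift.

**Lemma 3.** *Let $\{\mathcal F_k\}$ be a stationary filtration. Let $\{b_k\}$ be stationary, finite-valued and $\mathcal F_\infty$-measurable. Then*

$$\bigcap_n\big(\mathcal F_0\vee\sigma(b_{<-n})\big)=\mathcal F_0.$$

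**Lemma 4.** *Let $M=uH_2$ with $u$ unimodular. Let $S\subset\mathbb Z$ contain each integer independently with probability $p\in(0,1)$, and put $E_t=\overline{\operatorname{span}}\{z^\ell:\ell\in S,\ \ell>t\}$. Then, almost surely,*

$$\bigcap_t\overline{M+E_t}=\widehat M.$$

Both lemmas are proved in the Appendix.

*Proof of Theorem 2.* Let $a$ be an atom of $\mu$, of mass $p$. Let $b_k$ be the indicator of $\{w_k=a\}$, and put $S=\{\ell:b_{-\ell}=1\}$ and $\mathcal F_k=\sigma(x_{\le k})$. Since $g\ne0$ almost everywhere, $w$ and hence $b$ are $\mathcal F_\infty$-measurable.

Fix $n$ and let $\mathcal B=\sigma(b_{<-n})$. Given $\mathcal B$, the variables $w_{-\ell}$ are independent with variances at most $1/(1-p)$. Those with $\ell\in S$ and $\ell>n$ have variance zero. For any fixed $f'\in M_g$, the variable $w(f')$ is $\mathcal F_0$-measurable, so

$$\mathbb E\big[\operatorname{Var}(w(f)\mid\mathcal F_0\vee\mathcal B)\,\big|\,\mathcal B\big]\le\operatorname{Var}(w(f-f')\mid\mathcal B)\le\frac{\operatorname{dist}(f-f',E_n)^2}{1-p}.$$

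Take the infimum over a countable dense set of $f'\in M_g$. For $f\in\widehat M_g$ it is almost surely zero, by Lemma 4. Thus $w(f)$ is measurable with respect to $\mathcal F_0\vee\sigma(b_{<-n})$ for every $n$. Lemma 3 completes the proof. ∎

We can now state the first main result.

**Theorem 5.** *Let $g\in L_2$ be nonzero.*

*(a) If $g\notin\mathcal N$ and $\mu$ has an atom, then $\Omega_{\rm f}(g)=0$.*

*(b) If $g\in\mathcal N$, then for every $\mu$,*

$$\Omega_{\rm f}(g)\ge c^2D_\mu(\kappa).$$

*In particular, $\Omega_{\rm f}(g)>0$ whenever $\kappa<H(\mu)$.*

*(c) If $g\in\mathcal N$ and $\mu$ has an atom, then $\sigma(x_{\le0})=\sigma(\xi_{\le-m})$ for $\xi=\bar\varphi*w$, and $\Omega_{\rm f}(g)\le c^2e^{-2\kappa}$.*

*Consequently, if $\mu$ has an atom and $H(\mu)=\infty$, then $x$ is deterministic if and only if $g\notin\mathcal N$.*

*Proof.* (a) By (3) we may assume $\Lambda(g)>0$. Suppose that $\overline{M_g+z^nH_2}\ne L_2$ for some $n$. This subspace is then of the form $qH_2$, so $g=qf_1$ and $z^n=qf_2$ with $f_1,f_2\in H_2$. It follows that $g=z^nf_1/f_2\in\mathcal N$, a contradiction. Hence $\widehat M_g=L_2$, and Theorem 2 applies.

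(b) Put $\xi=\bar\varphi*w$, an orthonormal sequence. By (2), $x=(z^m\psi g_{\rm o})*\xi$ and $w=\varphi*\xi$. Therefore both $x_{<0}$ and $x_0-cw_{-m}$ are measurable with respect to $\xi_{<-m}$, and

$$\Omega_{\rm f}(g)\ge\mathbb E\operatorname{Var}(x_0\mid\xi_{<-m})=c^2\,\mathbb E\operatorname{Var}(w_0\mid\xi_{<0}).\tag{4}$$

It suffices to prove that

$$I(w_0;\xi_{<0})\le\kappa.\tag{5}$$

The difference $w_0-\varphi(0)\xi_0$ is a function of $\xi_{<0}$. If $h(\mu)>-\infty$, Proposition 1 gives

$$h(w_0\mid\xi_{<0})=h(\xi_0\mid\xi_{<0})-\kappa\ge h(\mu)-\kappa,$$

which is (5). In general, add independent Gaussian white noise to $w$ and let its variance tend to zero. Lower semicontinuity gives $I(w_0;\xi_{-n},\dots,\xi_{-1})\le\kappa$ for every $n$, and (5) follows.

(c) For $n\ge m$, the inner functions $\psi$ and $z^{n-m}\varphi$ are coprime. Hence

$$\overline{M_g+z^nH_2}=z^m\bar\varphi\;\overline{\psi H_2+z^{n-m}\varphi H_2}=z^m\bar\varphi H_2.$$

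Theorem 2 gives the equality of $\sigma$-fields, so equality holds in (4). Finally, $\mathbb E\operatorname{Var}(w_0\mid\xi_{<0})\le\varphi(0)^2=e^{-2\kappa}$. ∎

For causal filters we obtain the scalar counterpart of the dichotomy in [1].

**Corollary 6.** *Let $\mu$ have an atom, and let $g=g_mz^m+g_{m+1}z^{m+1}+\cdots\in H_2$ with $g_m\ne0$.*

*(a) Whether or not $g$ is minimum-phase, $\sigma(x_{\le0})=\sigma(w_{\le-m})$ and $\Omega_{\rm f}(g)=g_m^2$.*

*(b) If $g$ is cyclic, then $x$ is backward deterministic. If $H(\mu)=\infty$, the converse holds as well.*

*Proof.* For (a), apply Theorem 5 with $\varphi=1$ and $\kappa=0$. For (b), apply it to $\bar g$. ∎

For example, the filter $\sum_{\ell\ge0}z^\ell/(1+\ell)$ of [1] is cyclic. Driven by any input with an atom, including fair coin tosses, its scalar output has $\Omega_{\rm f}=1$ and $\Omega_{\rm b}=0$.

The entropy threshold in Theorem 5(b) cannot be improved. Take equiprobable inputs $\pm1$ and $g=1/(1-\lambda z)$ with $0<\lambda<1$. For $\bar g$ we have $\kappa=\log(1/\lambda)$, so $\Omega_{\rm b}>0$ when $\lambda>1/2$. When $\lambda\le1/2$, the value of $x_1$ almost surely determines all its digits $w_{\le1}$, so $\Omega_{\rm b}=0$.

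Nor can the atom be replaced by the weaker assumption $h(\mu)=-\infty$.

**Proposition 7.** *For every $\mu$ with a density, there is a cyclic $g\in H_2$ with $\Omega_{\rm b}(g)>0$.*

*Proof.* Translation is continuous in $L_1$. Choose nonzero reals $t_0,t_1,\dots$ with $|t_\ell|\le4^{-\ell^2}|t_0|$, such that the total variation distances between $\mu$ and its translates by $t_\ell$ have sum less than one. The function $\sum t_\ell z^\ell$ is entire, transcendental and zero-free on the closed disc. Its reciprocal $g$ is therefore cyclic.

Adding $t_\ell$ to $w_\ell$ for all $\ell\ge0$ increases $x_0$ by one and leaves every other output unchanged. The original and modified inputs have laws that are not mutually singular. Hence $x_0$ cannot be almost surely a function of $x_{>0}$. ∎

## V. The extreme ratio of postdictor and predictor errors

We now drop all assumptions on $\mu$ beyond its mean and variance. A nonzero causal filter has $\Omega_{\rm f}>0$, by Theorem 5(b). The second main result says how much smaller $\Omega_{\rm b}$ can be.

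**Theorem 8.** *For every $\mu$,*

$$\inf_{0\ne g\in H_2}\frac{\Omega_{\rm b}(g)}{\Omega_{\rm f}(g)}=\inf_{0\ne g\in H_2}\frac{\Omega_{\rm b}(g)}{\Lambda(g)}=N(\mu).$$

*Both infima are approached by polynomials without zeros in the closed disc, that is, by invertible finite moving averages.*

The proof is in the Appendix. The extreme ratio is $6/(\pi e)\approx0.70$ for uniform noise and $e/(2\pi)\approx0.43$ for centered exponential noise. When it is zero, it is attained.

**Corollary 9.** *There is a nonzero causal $g$ with $\Omega_{\rm b}(g)=0$ if and only if $h(\mu)=-\infty$. In that case such filters form a dense $G_\delta$ subset of $H_2$, and also of the real-coefficient disc algebra with the uniform norm.*

This is also proved in the Appendix. In particular, whenever $h(\mu)=-\infty$, there are minimum-phase filters uniformly as close to $1$ as desired whose output is backward deterministic.

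## VI. Concluding remarks

For inputs with an atom, the inner factors in (2) have different roles. The numerator $\psi$ is the obstruction to causal linear inversion, yet it has no effect on the $\sigma$-field of the past. The denominator $\varphi$ lets the past of the output carry information about the next input, at most $\kappa$ nats by (5). If $\Lambda(g)>0$ and there is no factorization (2), the past of the output reveals the whole input.

Two cases remain without a complete criterion. If $H(\mu)\le\kappa<\infty$, Theorem 5 reduces determinism to the all-pass filter $\bar\varphi$ but does not decide it. Even for a single pole, this is a question about overlaps of a self-similar measure. If $\mu$ is atomless and $h(\mu)=-\infty$, cyclicity is necessary for backward determinism and a generic causal filter is backward deterministic, but Proposition 7 shows that exceptions can occur. We do not know whether any occur for the Cantor distribution.

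All these results concern exact observation of a half-line. They give no rates for finite windows or noisy measurements.

## Appendix

### A. An exchange identity and the proof of Lemma 3

The following identity is a version of the telescoping argument behind Pinsker's formula in entropy theory [13].

**Lemma 10.** *Let $\{\mathcal F_k\}$ be a stationary filtration.*

*(a) If $\{b_k\}$ is stationary, finite-valued and $\mathcal F_\infty$-measurable, then*

$$I(\mathcal F_0;b_{<0}\mid\mathcal F_{-1})=H(b_0\mid\mathcal F_0,b_{<0}).$$

*(b) Let $\{v_k\}$ be stationary, square-integrable and $\mathcal F_\infty$-measurable. Let $y_k=v_k+\zeta_k$, where $\zeta$ is standard Gaussian white noise independent of $\mathcal F_\infty$. Then*

$$I(\mathcal F_0;y_{<0}\mid\mathcal F_{-1})=h(y_0\mid\mathcal F_0,y_{<0})-h(\zeta_0).$$

*Proof.* We prove (b). Write $y_i^j=(y_i,\dots,y_j)$. All entropies below are finite, and stationarity gives

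$$\begin{aligned}
I(\mathcal F_0;y_{-n}^{-1}\mid\mathcal F_{-1})&=h(y_{-n}^{-1}\mid\mathcal F_{-1})-h(y_{-n}^{-1}\mid\mathcal F_0)\\
&=h(y_{-n+1}^{0}\mid\mathcal F_0)-h(y_{-n}^{-1}\mid\mathcal F_0)\\
&=h(y_0\mid\mathcal F_0,y_{-n+1}^{-1})-h(y_{-n}\mid\mathcal F_0,y_{-n+1}^{-1}).
\end{aligned}$$

The last entropy is at least $h(\zeta_0)$. It is at most

$$h(y_0\mid\mathcal F_n)\le h(\zeta_0)+\tfrac12\log\big(1+\mathbb E\operatorname{Var}(v_0\mid\mathcal F_n)\big),$$

which tends to $h(\zeta_0)$ by martingale convergence. Letting $n\to\infty$ proves (b). The same calculation with Shannon entropy proves (a), because $H(b_0\mid\mathcal F_n)\to0$. ∎

*Proof of Lemma 3.* Denote the intersection by $\mathcal G$. The chain rule and Lemma 10(a), applied to translates of $b$, give

$$I(\mathcal F_m;\mathcal G\mid\mathcal F_0)\le\sum_{j=1}^mI(\mathcal F_j;b_{<-n}\mid\mathcal F_{j-1})\le mH(b_{-n}\mid\mathcal F_0).$$

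The right side tends to zero as $n\to\infty$. Thus, given $\mathcal F_0$, the field $\mathcal G$ is independent of every $\mathcal F_m$, and hence of $\mathcal F_\infty$. Since $\mathcal F_0\subset\mathcal G\subset\mathcal F_\infty$, we have $\mathcal G=\mathcal F_0$. ∎

### B. Proof of Lemma 4

Put $V_t=\overline{M+E_t}$ and $R=\bigcap_tV_t$. Clearly $M\subset R\subset\widehat M$.

For each $f$, the distance from $f$ to $R$ is a tail random variable of $S$. Kolmogorov's zero-one law, applied to a countable dense set of $f$, shows that $R$ is almost surely a fixed subspace. Since $zV_t(S)\subset V_{t+1}(S+1)$ and $S+1$ has the law of $S$, this subspace satisfies $zR\subset R$.

If $R=L_2$ we are done. Otherwise $R=qH_2$ with $q$ unimodular, and $V_t=\overline{R+E_t}$. Define

$$a_t=\operatorname{dist}(q,zR+E_t)^2,\qquad d_t=\operatorname{dist}(z^t,V_t)^2.$$

By the shift invariance of the law of $S$, we have $\bigcap_t\overline{zR+E_t}=zR$ almost surely. Hence $a_t\to1$, and

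$$\mathbb P(a_t=0)\longrightarrow0.\tag{6}$$

We compare $a_t$ and $d_t$ through an auxiliary Gaussian model. Let $\gamma$ and $\zeta$ be standard Gaussian white noises, independent of each other and of $S$. Put $\xi=q*\gamma$, which is again white and determines $\gamma$. Let $s_k$ be the indicator of $-k\in S$. Given $S$, all variables below are jointly Gaussian.

*Step 1: $z^t$ lies in $V_t$ with high probability.* For $\tau>0$, apply Lemma 10(b) with

$$\mathcal F_k=\sigma(S,\xi_{\le k}),\qquad y_k=\sqrt\tau\,s_{k-t}\gamma_{k-t}+\zeta_k.$$

Writing $A_\tau=\operatorname{Var}(\xi_0\mid\mathcal F_{-1},y_{<0})$ and $B_\tau=\operatorname{Var}(\gamma_{-t}\mid\mathcal F_0,y_{<0})$, we obtain

$$\mathbb E\log(1/A_\tau)=\mathbb E\log(1+\tau s_{-t}B_\tau).\tag{7}$$

The informative entries of $y_{<0}$ are noisy observations of $\gamma_{-\ell}$ for $\ell\in S$, $\ell>t$. Hence $A_\tau\ge a_t$ and $B_\tau\ge d_t$.

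Also $A_\tau\ge1/(1+\tau)$. Indeed, given the complete sequence $y_k^*=\sqrt\tau\,\gamma_{k-t}+\zeta_k$, the conditional covariance of $\gamma$, and therefore of $\xi$, is the identity divided by $1+\tau$.

Divide (7) by $\log(1+\tau)$ and let $\tau\to\infty$. The integrand on the left is at most one, and tends to zero where $a_t>0$. On the right use Fatou's lemma and the independence of $s_{-t}$ and $d_t$. The result is

$$p\,\mathbb P(d_t>0)\le\mathbb P(a_t=0).\tag{8}$$

*Step 2: for all large $t$,*

$$a_t^*:=\operatorname{dist}(q,zR+z^{t+1}H_2)^2>0.\tag{9}$$

Define the nonrandom quantities

$$A^*_\tau=\operatorname{Var}(\xi_0\mid\xi_{<0},y^*_{<0}),\qquad B^*_\tau=\operatorname{Var}(\gamma_{-t}\mid\xi_{\le0},y^*_{<0}).$$

Lemma 10(b), for $y^*$ and the filtration of $\xi$, gives $1+\tau B_\tau^*=1/A_\tau^*$. Approximation by finite linear combinations shows that $A^*_\tau\to a_t^*$ as $\tau\to\infty$.

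Now apply Lemma 10(b) to $y^*$ and the larger stationary filtration

$$\mathcal F'_k=\sigma\big(S,\ \xi_{\le k},\ (s_j\gamma_j)_{j<k-t}\big).$$

Here $\operatorname{Var}(\xi_0\mid\mathcal F'_{-1})=a_{t+1}$. Conditioning also on $y^*_{<0}$ brings this variance to at most $A^*_\tau$. Moreover, $\operatorname{Var}(\gamma_{-t}\mid\mathcal F'_0,y^*_{<0})$ is at most $B^*_\tau$, and it vanishes where $d_t=0$. Therefore

$$\begin{aligned}
\mathbb E\log^+\frac{a_{t+1}}{A_\tau^*}&\le2I(\xi_0;y^*_{<0}\mid\mathcal F'_{-1})\le2I(\mathcal F'_0;y^*_{<0}\mid\mathcal F'_{-1})\\
&=\mathbb E\log\big(1+\tau\operatorname{Var}(\gamma_{-t}\mid\mathcal F'_0,y^*_{<0})\big)\\
&\le\mathbb P(d_t>0)\,\log\frac1{A_\tau^*}.
\end{aligned}$$

If $a_t^*=0$, divide by $\log(1/A^*_\tau)\to\infty$. Fatou's lemma gives $\mathbb P(a_{t+1}>0)\le\mathbb P(d_t>0)$. By (6) and (8), the left side tends to one and the right side to zero as $t\to\infty$. This proves (9).

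*Step 3: conclusion.* Since $E_t\subset z^{t+1}H_2$, we have $a_t\ge a_t^*>0$ for all large $t$. By (8), almost surely $z^t\in V_t$ for all such $t$. The spaces $V_t$ decrease, so $z^nH_2\subset V_n$ for all large $n$. Hence $\widehat M\subset R$. ∎

### C. Proof of Theorem 8

In this part the input law varies. For a centered random variable $v$ of finite variance, let $\Omega(g,v)$ be the forward error when the input consists of independent copies of $v$. Convergence of laws means weak convergence together with convergence of variances, or equivalently mean-square convergence under a suitable coupling. Put

$$\Gamma(v)=\inf_g\frac{\Omega(g,v)}{\Lambda(g)},$$

where $g$ ranges over the nonzero real polynomials whose zeros all lie in the open disc. We need three elementary facts.

- $N(v)\le\Gamma(v)\le\operatorname{Var}v$, by (3) and scaling.
- $\Gamma(v)\le\Gamma(v+e)$ if $e$ is centered and independent of $v$. Indeed, revealing the added input sequence can only reduce the error.
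- $\Omega$ is upper semicontinuous in $(g,v)$, with the $L_2$ norm on $g$, and hence $\Gamma$ is upper semicontinuous. Indeed, $\Omega$ is the infimum of the errors of Lipschitz predictors that use finitely many samples, and each such error is continuous.

The first lemma allows a prediction residual to be treated as a new i.i.d. input.

**Lemma 11.** *Let $f$ be a bounded filter and $g$ a nonzero trigonometric polynomial. Let $r$ be the residual of a Lipschitz predictor $F$ of $(f*v)_0$ from the $n$ preceding samples, with $\mathbb Er=0$. Then*

$$\limsup_{L\to\infty}\Omega\big(g(z)f(z^L),v\big)\le\Omega(g,r).$$

*Proof.* Put $\eta=f(z^L)*v$ and $x=g*\eta$. The subsequences of $\eta$ along the residue classes modulo $L$ are independent copies of $f*v$. Define

$$\hat\eta_k=F(\eta_{k-L},\dots,\eta_{k-nL}),\qquad r_k=\eta_k-\hat\eta_k.$$

Any $L$ consecutive variables $r_k$ are independent copies of $r$, and $g*r=x-g*\hat\eta$.

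Fix a finite Lipschitz predictor whose error is close to $\Omega(g,r)$. Apply it to $x-g*\hat\eta$ and add $(g*\hat\eta)_0$. For large $L$, this estimates $x_0$ with the same error. The estimate is a fixed Lipschitz function of finitely many past samples of $x$ and finitely many $\eta_j$ with $j\le-L+O(1)$.

Choose a trigonometric polynomial $Q$ with $\|1-Qg\|_2$ as small as desired. Replacing $\eta_j$ by $(Q*x)_j$ causes a mean-square error of at most $\|f\|_\infty^2\|1-Qg\|_2^2\operatorname{Var}v$. For large $L$ these replacements use only $x_{<0}$. ∎

The second lemma analyzes a two-term moving average, using the classical one-step score estimator for a regression parameter.

**Lemma 12.** *Suppose that $j>0$ and that some $\chi\in C_c^\infty(\mathbb R)$ satisfies*

$$(\mathbb E\chi'(v))^2>j\operatorname{Var}\chi(v)>0.\tag{10}$$

*For every $\varepsilon>0$ there is a centered $e$, independent of $v$, such that*

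$$0<\mathbb Ee^2\le\varepsilon,\qquad \mathbb E[e^2;|e|>\varepsilon]\le\varepsilon\,\mathbb Ee^2,\qquad \Gamma(v)\le\exp(-j\,\mathbb Ee^2)\,\Gamma(v+e).$$

*Proof.* Rescale $\chi$ and subtract a constant, so that $\mathbb E\chi(v)=0$, $\mathbb E\chi'(v)=1$ and $0<\sigma^2:=\mathbb E\chi(v)^2<1/j$. Put $\rho=\exp(n^{-1/2})$ and $\eta_k=v_k-\rho v_{k-1}$.

Let $(\beta_k)_{k=-n}^{-1}$ be the positive unit vector proportional to $(\rho^k)$, and put $s=\sum\beta_kv_k$. As $n\to\infty$,

$$\max_k\beta_k^2=\beta_{-1}^2=\frac{1-\rho^{-2}}{1-\rho^{-2n}}\sim\log\rho^2\to0.$$

The observations $\eta_{-n+1},\dots,\eta_{-1}$ are $n-1$ independent linear forms in $v_{-n},\dots,v_{-1}$, and they annihilate $\beta$. They therefore determine $\tilde v_k=v_k-\beta_ks$ linearly. Estimate $s$ by

$$\hat s=-\sum_k\beta_k\chi(\tilde v_k).$$

By the mean value theorem, for some $\theta_k\in[0,1]$,

$$\hat s-s=-\sum_k\beta_k\chi(v_k)+s\Big(\sum_k\beta_k^2\chi'(v_k-\theta_k\beta_ks)-1\Big).$$

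The bracket is bounded. It tends to zero in probability, by the weighted law of large numbers and the boundedness of $\chi''$. The variables $s$ have constant variance and obey the central limit theorem, so their squares are uniformly integrable. The second term thus tends to zero in mean square. Hence $\hat s-s$ converges to a centered Gaussian law of variance $\sigma^2$, with convergence of second moments.

Predict $\eta_0$ by $-\rho(\tilde v_{-1}+\beta_{-1}\hat s)$, plus a constant that centers the residual. This predictor is Lipschitz. Its residual is $v_0+e$, where

$$e=\rho\beta_{-1}\big(\hat s-s-\mathbb E\hat s\big)$$

is independent of $v_0$. We have $\mathbb Ee^2\sim\sigma^2\log\rho^2$, and $e^2/\mathbb Ee^2$ is uniformly integrable. For large $n$ the first two assertions hold, and $\log\rho^2\ge j\,\mathbb Ee^2$.

Finally, multiplying $g$ by $1-\rho z^L$ keeps its zeros in the disc and multiplies $\Lambda(g)$ by $\rho^2$. Lemma 11 gives $\Gamma(v)\le\rho^{-2}\Gamma(v+e)$. ∎

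*Proof of Theorem 8.* Let $v^t=w_0+\sqrt t\,G$ for $t>0$, with $G$ an independent standard Gaussian variable. This variable has a positive density and finite Fisher information $J(t)$. We use the variational formula for Fisher information [14] and de Bruijn's identity [15]:

$$J(t)=\sup_{0\neq\chi\in C_c^\infty}\frac{(\mathbb E\chi'(v^t))^2}{\operatorname{Var}\chi(v^t)},\qquad \frac d{dt}\log N(v^t)=J(t).$$

Fix $t>0$ and $0<j<J(t)$, and choose $\chi$ satisfying (10) for $v^t$. Since $\chi$ and $\chi'$ are Lipschitz, for all small $\delta>0$ condition (10) also holds for $v^t+e$ whenever $\mathbb Ee^2\le2\delta$. We claim that for such $\delta$,

$$\Gamma(v^t)\le e^{-j\delta}\,\Gamma(v^{t+\delta}).\tag{11}$$

Fix $0<\varepsilon<\delta$. Starting from $v^t$, repeatedly add independent increments supplied by Lemma 12, and stop once their total variance is at least $\delta$. The increments need not have a uniform size, so we proceed by transfinite induction, taking the mean-square sum at limit stages. For the accumulated increment $Z$, the inequality

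$$\Gamma(v^t)\le\exp(-j\operatorname{Var}Z)\,\Gamma(v^t+Z)$$

is preserved at successor stages by Lemma 12, and at limit stages by upper semicontinuity. Every step adds positive variance, so the construction stops at a countable stage.

The final $Z$ is a sum of countably many independent centered variables $e_i$, with

$$\delta\le\operatorname{Var}Z\le\delta+\varepsilon,\qquad\sum_i\mathbb E[e_i^2;|e_i|>\varepsilon]\le2\delta\varepsilon.$$

As $\varepsilon\to0$, Lindeberg's theorem shows that $Z$ converges to a Gaussian law of variance $\delta$. Upper semicontinuity now gives (11).

The function $\log\Gamma(v^t)$ is finite and nondecreasing for $t>0$. By (11), its derivative is at least $J(t)$ almost everywhere. The increment of a nondecreasing function is at least the integral of its derivative, so $\Gamma(v^t)/N(v^t)$ is nondecreasing. This ratio is at most $(1+t)/t$, which tends to one. It is therefore at most one for every $t$, and

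$$\Gamma(w_0)\le\Gamma(v^t)\le N(v^t).$$

Letting $t\to0$ and using upper semicontinuity of entropy gives $\Gamma(w_0)\le N(\mu)$.

If $g$ is a polynomial of degree $d$ with all its zeros in the open disc, then $g^\#=z^dg(1/z)$ has no zeros in the closed disc. Moreover,

$$\Omega_{\rm b}(g^\#)=\Omega_{\rm f}(g),\qquad\Omega_{\rm f}(g^\#)=\Lambda(g^\#)=\Lambda(g).$$

Both infima in the theorem are thus at most $N(\mu)$. The reverse inequalities follow from (3). ∎

### D. Proof of Corollary 9

If $h(\mu)>-\infty$, then (3) gives $\Omega_{\rm b}(g)>0$ for every nonzero $g\in H_2$.

Suppose that $h(\mu)=-\infty$. The preceding proof gives $\Gamma(w_0)=0$. By (1), there are finite Blaschke products $\psi$ with real coefficients for which $\Omega_{\rm f}(\psi)$ is arbitrarily small. Choose the sign so that $\psi(0)\le0$. For $0<\varepsilon<1$, define

$$\varphi=\frac{\psi-\varepsilon}{1-\varepsilon\psi},\qquad f=1+\varepsilon\bar\varphi.$$

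Then $\varphi$ is a finite Blaschke product, $\varphi(0)\le-\varepsilon$, and $\varphi f=\psi\,(1+\varepsilon\varphi)$.

The strict past of $f*w$ determines both the strict past of $(\varphi f)*w$ and the difference $w(\varphi f)-\varphi(0)w(f)$. Since $1+\varepsilon\varphi$ is outer, (1) gives

$$\varepsilon^2\Omega_{\rm f}(f)\le\varphi(0)^2\Omega_{\rm f}(f)\le\Omega_{\rm f}(\varphi f)=(1+\varepsilon\varphi(0))^2\,\Omega_{\rm f}(\psi)\le\Omega_{\rm f}(\psi).$$

Let $P$ be any nonzero real polynomial, and put $g_L(z)=P(z)\big(1+\varepsilon\varphi(z^L)\big)$. Then $\|g_L-P\|_\infty\le\varepsilon\|P\|_\infty$. Apply Lemma 11 to $\bar g_L=\bar P(z)f(z^L)$, with predictors whose errors approach $\Omega_{\rm f}(f)$. Since $\Omega(\bar P,r)\le\|P\|_2^2\,\mathbb Er^2$, we obtain

$$\limsup_{L\to\infty}\Omega_{\rm b}(g_L)\le\|P\|_2^2\,\varepsilon^{-2}\,\Omega_{\rm f}(\psi).$$

For fixed $P$ and $\varepsilon$, the right side can be made arbitrarily small. Hence each set $\{g:\Omega_{\rm b}(g)<1/n\}$ is dense in $H_2$ and in the disc algebra. It is open by upper semicontinuity. Baire's theorem completes the proof. ∎

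## References

[1] Y. Chen, J. Karlsson and T. T. Georgiou, "The role of the time-arrow in mean-square estimation of stochastic processes," arXiv:1507.08334, 2015.

[2] R. G. Douglas, H. S. Shapiro and A. L. Shields, "Cyclic vectors and invariant subspaces for the backward shift operator," *Ann. Inst. Fourier*, vol. 20, 1970.

[3] G. Weiss, "Time-reversibility of linear stochastic processes," *J. Appl. Probab.*, vol. 12, 1975.

[4] D. Janzing, "On the entropy production of time series with unidirectional linearity," arXiv:0908.1861, 2009.

[5] M. Kanter, "Lower bounds for nonlinear prediction error in moving average processes," *Ann. Probab.*, vol. 7, 1979.

[6] L. A. Shepp, D. Slepian and A. D. Wyner, "On prediction of moving-average processes," *Bell Syst. Tech. J.*, vol. 59, 1980.

[7] M. Rosenblatt, *Gaussian and Non-Gaussian Linear Time Series and Random Fields*. Springer, 2000.

[8] C. Gouriéroux and J. Jasiak, "Nonlinear fore(back)casting and innovation filtering for causal-noncausal VAR models," arXiv:2205.09922, 2022.

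[9] E. Lindenstrauss, Y. Peres and W. Schlag, "Bernoulli convolutions and an intermediate value theorem for entropies of K-partitions," *J. Anal. Math.*, vol. 87, 2002.

[10] H. Helson, *Lectures on Invariant Subspaces*. Academic Press, 1964.

[11] M. S. Pinsker, *Information and Information Stability of Random Variables and Processes*. Holden-Day, 1964.

[12] R. Zamir and M. Feder, "A generalization of the entropy power inequality with applications," *IEEE Trans. Inform. Theory*, vol. 39, 1993.

[13] V. A. Rokhlin, "Lectures on the entropy theory of measure-preserving transformations," *Russian Math. Surveys*, vol. 22, no. 5, 1967.

[14] P. J. Huber, *Robust Statistics*. Wiley, 1981, ch. 4.

[15] A. R. Barron, "Entropy and the central limit theorem," *Ann. Probab.*, vol. 14, 1986.
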